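# Postoptimization of Color-Constrained Matroid Bases and Spanning Trees at Polylogarithmic Cost for a Fixed Number of Colors

Claude

*Autonomous unpublished manuscript*

## 0. Abstract.

Suppose that the elements of a matroid have real weights and $m$ colors, and that a minimum weight base is required whose number of elements of each color lies between given bounds. We show how to keep an exact optimum while elements are inserted and deleted and bounds are changed by one. If at most $n$ elements are present at a time, each update takes $O(m^3\log^2 n)$ rank queries in the worst case. For spanning trees we obtain a deterministic algorithm with amortized update time $O(m^3\log^5 n)$. Earlier bounds for general graphs grow as a power of the size of the graph, already for two colors. For degree bounds on a stable set, and for the net star relaxation of the traveling salesman problem, the time falls to $O(m^2\log^5 n)$. Under the combinatorial clique hypothesis, no combinatorial algorithm for these two problems has a smaller exponent of $m$. Under the online matrix-vector conjecture, the restriction to unit changes of the bounds cannot be removed.

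## 1. Introduction.

Let $M$ be a matroid on a set $E$ with weights $w:E\to R$, let $E_1,\dots,E_m$ be a partition of $E$ into color classes, and let $l_i\le u_i$ be integers. Problem (P) asks for a base $B$ that will

minimize $w(B)$

subject to

$$l_i\le |B\cap E_i|\le u_i\qquad (i=1,\dots,m).$$

Brezovec, Cornuéjols and Glover [BCG] solve (P) by shortest path computations in a *state digraph*, which has one node for each color. They also show that one such computation restores optimality after a change of one weight. The digraph is small, but building it requires a pass over the whole matroid. For spanning trees of a graph $(V,E)$, this pass takes time $O(|E|+m|V|)$. We show that it can be avoided, so that the cost of postoptimization depends only polylogarithmically on the size of the instance.

An **update** inserts an element, deletes an element, or changes one bound by one while keeping $l_i\le u_i$. An arbitrary change of a weight or a color counts as two updates. The set $E$ is an initially empty subset of the ground set of a fixed matroid, and a **rank query** returns the rank of any set of elements inserted so far. A bound $n\ge 2$ on $|E|$ is known in advance, and the time to set up empty data structures is not counted. Weights are only added, subtracted and compared.

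After each update our algorithm holds an optimal base or reports that (P) is infeasible. The cost of an update is as follows.

- For an arbitrary matroid, it is $O(m^3\log^2 n)$ rank queries in the worst case (Theorem 2).
- For a graphic matroid, it is $O(m^3\log^5 n)$ amortized time (Theorem 3).
- If all but $s$ of the color classes lie in stars with fixed centers, the time is $O((s+1)m^2\log^5 n)$ (Theorem 4). The degree-constrained and net star problems of [BCG] have $s\le1$.

These algorithms are deterministic. The two graph algorithms call a dynamic minimum spanning forest algorithm, and they inherit any worst-case guarantee it has.

The closest earlier work is by Frederickson and Srinivas, who maintain solutions on-line for two colors [FS1] and for several colors [FS2]. For general graphs their update times grow as a power of the size of the graph. The related problem of maintaining the cheapest exchange of a minimum spanning tree is solved in time $O(|V|^{1/2})$ in [F] and [EGIN]. Choudhary, Kumar and Saggi [CKS] give a randomized oracle for batches of changes to a fixed instance of the colorful spanning tree problem. Its weighted query time is proportional to $|V|$ and to the largest weight. Polylogarithmic bounds are known without color constraints, both for graphs [HLT] and for rank queries [VG].

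Section 2 lists the results we use. Section 3 reduces an update to one shortest path and at most $m$ exchanges. That section is a primal-dual form of the method of [BCG], with an exchange argument due to Frank [Fr]. In Section 4 we maintain the arcs of the state digraph through these exchanges. Sections 5 and 6 treat spanning trees and degree constraints, and Section 7 gives two conditional lower bounds.

## 2. Known results.

For a base $B$, a pair $(e,f)$ with $e\in B$ and $f\notin B$ is a **$B$-swap** if $B-e+f$ is a base. Its cost is $w(f)-w(e)$. Given a linear order $\prec$ on the elements, the **greedy base** consists of the elements not spanned by their predecessors. The first three parts of the next proposition are classical [W], and the last is a binary search [VG].

**Proposition 1.**

(a) A base $B$ has minimum weight if and only if no $B$-swap has negative cost.

(b) A base $G$ is the greedy base if and only if $e\prec f$ for every $G$-swap $(e,f)$.

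(c) When an element is inserted, the greedy base is restored by adding it and dropping the last element of the circuit formed, if there is one. When an element $e$ of the base is deleted, it is restored by adding the first $f$ for which $(e,f)$ was a swap, if there is one. The same rules, with "heaviest" and "lightest," restore a minimum weight base.

(d) Each step in (c) takes $O(\log n)$ rank queries.

Let $U=U(n)\ge\log n$ be the update time of a comparison-based algorithm for the minimum spanning forest of a multigraph of size $O(n)$ under edge insertions and deletions. We require that it can load a graph of size $k$ in time $O(kU)$.

**Proposition 2.** [HLT]. There is such an algorithm that is deterministic and has amortized update time $U=O(\log^4 n)$.

A randomized algorithm with polylogarithmic worst-case time appears in [MPY].

We also use dynamic trees ([ST], [HK], [AHLT]). In $O(\log n)$ worst-case time they link and cut trees, test connectivity, and flag or unflag a node. In the same time they find the heaviest edge, the last edge or the first flagged node of a path, a flagged node of a tree, and the median of three nodes.

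## 3. The Algorithm.

To pass through infeasible instances, we replace the bounds by penalties. Let $\Omega$ be an infinitely large number, so that quantities $a\Omega+b$ are compared lexicographically. Put

$$\varphi_i(x)=\Omega\cdot\max\{0,\ l_i-x,\ x-u_i\},\qquad \Phi(B)=w(B)+\sum_i\varphi_i(|B\cap E_i|).$$

A base minimizing $\Phi$ is optimal for (P) if it satisfies the bounds. If it does not, (P) is infeasible. Write $\varphi_i^+(x)=\varphi_i(x+1)-\varphi_i(x)$ and $\varphi_i^-(x)=\varphi_i^+(x-1)$.

We keep a base $B$, integer targets $x_i$ and prices $y_i$. The triple $(B,x,y)$ is **admissible** if

(A1) $B$ has minimum weight for $w_y$, where $w_y(e)=w(e)+y_i$ for $e\in E_i$, and

(A2) $\varphi_i^-(x_i)\le y_i\le\varphi_i^+(x_i)$ for all $i$.

The **excess** of color $i$ is $b_i=|B\cap E_i|-x_i$. We add a node $0$ with $y_0=0$ and $b_0=-\sum_{i\ge1} b_i$. The triple is **balanced** if $b=0$. We start with $B=\emptyset$, $x=0$ and $y_i=\varphi_i^+(0)$.

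**Lemma 1.** If $(B,x,y)$ is admissible and balanced, then $B$ minimizes $\Phi$.

**Proof.** Let $B'$ be a base with color counts $x'$. By convexity and (A2), $\varphi_i(x_i')\ge\varphi_i(x_i)+y_i(x_i'-x_i)$. Hence $\Phi(B')-\Phi(B)\ge w_y(B')-w_y(B)\ge0$. //

Let $\chi_a$ be the unit vector of node $a$.

**Lemma 2.** After an update, a balanced admissible triple can be made admissible by at most one swap, one addition to or removal from $B$, or one unit change of a target. The resulting excess is $\chi_p-\chi_q$ for some nodes $p,q$, possibly equal.

**Proof.** For an insertion or deletion, apply Proposition 1(c) to $w_y$.

Suppose a bound of color $i$ changes. The set of targets satisfying (A2) is

$$(-\infty,l_i],\quad \{l_i\},\quad [l_i,u_i],\quad \{u_i\},\quad\text{or}\quad [u_i,\infty),$$

according as $y_i=-\Omega$, $-\Omega<y_i<0$, $y_i=0$, $0<y_i<\Omega$, or $y_i=\Omega$. Its ends move by at most one, so $x_i$ needs to move by at most one. //

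The **state digraph** has nodes $0,1,\dots,m$. For distinct colors $i,j$ it has an arc $(i,j)$ of length

$$d(i,j)=\min\{w(f)-w(e):\ (e,f)\text{ is a $B$-swap},\ e\in E_i,\ f\in E_j\},$$

provided such a swap exists. It also has arcs $(i,0)$ of length $\varphi_i^+(x_i)$ and $(0,i)$ of length $-\varphi_i^-(x_i)$, so it is strongly connected. The **reduced length** of an arc $(a,a')$ is its length plus $y_{a'}-y_a$. All reduced lengths of an admissible triple are nonnegative.

To **push** along $(i,j)$ is to perform a swap attaining $d(i,j)$. To push along $(i,0)$ or $(0,i)$ is to raise or lower $x_i$ by one, respectively. A push moves one unit of excess from the tail of the arc to its head.

**Lemma 3.** Suppose we are given an admissible triple with excess $\chi_p-\chi_q$, its state digraph, and a swap attaining each $d(i,j)$. Then a balanced admissible triple is reached with $O(m^2)$ operations and a sequence of at most $m-1$ swaps.

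**Proof.** Compute the distance $\delta(a)$ from $p$ to every node $a$, running Dijkstra's algorithm on the reduced lengths. Replace $y_a$ by $\delta(0)-\delta(a)$. The new reduced lengths are nonnegative, which gives (A2). The $w_y$-cost of a swap within one color is unchanged, so Proposition 1(a) gives (A1).

Among the paths from $p$ to $q$ with reduced length zero, find one with fewest arcs, say $a_0,\dots,a_k$. We push along each of its arcs, which makes the excess zero. A push along an arc at node $0$ preserves (A2), because the arc has reduced length zero and $\varphi_i$ is convex.

For each other arc $(a_{h-1},a_h)$, let $(e_h,f_h)$ be its swap. These elements are all distinct, and $w_y(e_h)=w_y(f_h)$. Perform the swaps in decreasing order of this value, breaking ties by increasing $h$. We must show that each is still a swap when its turn comes.

Let $C_h$ be the circuit of $B+f_h$, and suppose that swap $g$ is performed before swap $h$. If $w_y(e_g)>w_y(f_h)$, then $e_g\notin C_h$ by (A1). Otherwise the two values are equal and $g<h$. In that case $e_g\in C_h$ would give an arc $(a_{g-1},a_h)$ of reduced length zero, and hence a path with fewer arcs. So $C_h-f_h$ is still in the base when swap $h$ is reached, and the swap is valid. Since $w_y(B)$ does not change, (A1) is preserved. //

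Apart from one independence test for an insertion, all the information needed about $M$ has the following form. A **swap problem** consists of the base $B$, a set $R\subseteq B$ of **red** elements and a set $N\subseteq E-B$ of **blue** elements. The elements of $Z=B-R$ are **neutral**, and all other elements are **absent**. Its solution is a cheapest $B$-swap $(e,f)$ with $e\in R$ and $f\in N$, if one exists. A **step** replaces a swap problem by another in which at most two elements have a different status.

**Theorem 1.** A base minimizing $\Phi$ can be maintained with at most $m$ swaps per update. An update requires one independence test, $O(m^2)$ operations, and $O(m)$ steps in each of $m^2+m$ swap problems whose solutions are maintained.

**Proof.** For $i\ne j$, keep the swap problem with $R=B\cap E_i$ and $N=E_j-B$. These give the state digraph.

For each color $i$, also keep two auxiliary problems. The first has $R=B\cap E_i$ and $N=\emptyset$. Making $f$ blue temporarily gives the heaviest element of color $i$ that $f$ can replace. The second has $R=\emptyset$ and $N=E_i-B$. Making $e$ red temporarily gives the lightest element of color $i$ that can replace $e$. Comparing the $m$ answers under $w_y$ carries out Lemma 2.

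Now apply Lemmas 3 and 1. Every swap, insertion or deletion is at most one step in each problem. //

## 4. Complexity of the Algorithm.

One step can create and destroy a great many swaps, so we do not keep track of them individually. We keep the greedy bases for a few values of a parameter, since each of these changes very little. The breakpoints defined below are the swap sequence of Gabow and Tarjan [GT]. Reducing a dynamic problem to smaller ones by contraction and deletion is an idea of [FS1] and [E], and building structures in the background is standard [O].

Fix a swap problem $I=(Z,R,N)$. Inside a swap problem we perturb $w(e)$ to $w(e)+\varepsilon^{\nu(e)}$, where $\varepsilon>0$ is infinitesimal and the $\nu(e)$ are distinct positive integers. A cheapest swap for the perturbed weights is cheapest for the original ones. Each comparison below involves at most four weights and takes constant time.

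For $\lambda\le\infty$, order the elements as follows. The neutral elements come first, in a fixed order. The others follow by increasing key, where a red $e$ has key $w(e)+\lambda$, a blue $f$ has key $w(f)$, and blue precedes red in a tie. For $\lambda=\infty$, all blue elements precede all red ones, and each kind is sorted by weight. Let $G(\lambda)$ be the greedy base of $B\cup N$ for this order. It contains $Z$. Put $\sigma(\lambda)=|G(\lambda)\cap N|$.

Let $f$ be a blue element that is not spanned by $Z$ and the lighter blue elements. Add the red elements to that set in increasing order of weight, and let $e(f)$ be the one at which $f$ becomes spanned. The **breakpoint** of $f$ is $w(f)-w(e(f))$. Other blue elements have no breakpoint. Because of the perturbation, the breakpoints are distinct.

**Lemma 4.** A blue element belongs to $G(\lambda)$ if and only if it has a breakpoint that is at most $\lambda$. If there is no breakpoint, $I$ has no solution. If $\lambda$ is the least breakpoint, then $G(\lambda)=B-e+f$, where $(e,f)$ solves $I$.

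**Proof.** The predecessors of a blue $f$ are $Z$, the lighter blue elements, and the red $e$ with $w(e)+\lambda<w(f)$. They fail to span $f$ exactly when $e(f)$ is defined and is not among them. This proves the first assertion.

If $\mu$ is below every breakpoint, then $G(\mu)=B$. By Proposition 1(b), every red-blue swap then costs more than $\mu$. So there is no such swap if there is no breakpoint, and otherwise each costs at least the least breakpoint $\lambda$.

The base $G(\lambda)$ has exactly one blue element, so it equals $B-e+f$ with $e$ red. Since $(f,e)$ is a $G(\lambda)$-swap, $f$ precedes $e$. Thus $w(f)-w(e)\le\lambda$. //

The **reduced problem** $I(\lambda)$ has the same base $B$. Its neutral set is $B\cap G(\lambda)$, its red set is $B-G(\lambda)$, and its blue set is $G(\lambda)-B$. It has $\sigma(\lambda)$ red and $\sigma(\lambda)$ blue elements.

**Lemma 5.** If $\mu\le\lambda$, then reducing $I(\lambda)$ at $\mu$ gives $I(\mu)$. The breakpoints of $I(\lambda)$ are the breakpoints of $I$ that are at most $\lambda$.

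**Proof.** As the parameter grows, blue elements lose predecessors and red elements gain them. Therefore

$$B\cap G(\lambda)\ \subseteq\ G(\mu)\ \subseteq\ B\cup G(\lambda).$$

So passing from $I$ to $I(\lambda)$ only deletes elements outside $G(\mu)$ and moves elements of $G(\mu)$ to the front of the order. By Proposition 1(b), $G(\mu)$ remains the greedy base. The second assertion follows from Lemma 4. //

**Lemma 6.** For fixed $\lambda$, a step in $I$ changes the status of at most ten elements of $I(\lambda)$. In particular, it changes $\sigma(\lambda)$ by at most ten.

**Proof.** The step amounts to at most two deletions and two insertions in the ordered set. By Proposition 1(c), at most eight elements enter or leave $G(\lambda)$. At most two enter or leave $B$. //

We measure time in steps, and regard $I$ as empty at all times up to $0$. Let $L=\lceil\log_2 n\rceil$. For each level $\ell=0,\dots,L-1$ and each integer multiple $t$ of $2^\ell$, a **filter** is born at time $t$. It is **in service** from time $t+2^\ell$ through time $t+3\cdot2^\ell$, and is then discarded. At any time, each level has at most four living filters, and at least one of them is in service.

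The **threshold** $\lambda$ of a filter is the $(60\cdot2^\ell)$-th smallest breakpoint of $I$ at its birth, or $\infty$ if there are fewer breakpoints. The threshold never changes. While in service, the filter holds the reduced problem $I(\lambda)$ of the current $I$. By Lemma 6, throughout its life

$$\sigma(\lambda)\le 90\cdot2^\ell,\qquad\text{and}\qquad \sigma(\lambda)\ge30\cdot2^\ell\ \text{ unless }\lambda=\infty. \qquad (*)$$

A filter of level $0$ in service therefore has $O(1)$ red and blue elements. By Lemmas 4 and 5, its reduced problem has the same solution as $I$.

Each filter draws its data from a **parent**. At level $L-1$ the parent is $I$ itself. For a filter of level $\ell<L-1$ born at $t$, the parent is the filter of level $\ell+1$ born at $t-2\cdot2^\ell$ or at $t-3\cdot2^\ell$, whichever exists.

**Lemma 7.** Throughout the life of a filter of level $\ell$, its parent is in service and holds a problem with $O(2^\ell)$ red and blue elements. The threshold $\lambda$ can be computed from the parent's problem at the time of birth. At every time in the filter's life, reducing the parent's problem at $\lambda$ gives $I(\lambda)$.

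**Proof.** For $\ell=L-1$ this follows from $n\le2^L$. Otherwise the parent's service begins no later than $t$ and ends no earlier than $t+3\cdot2^\ell$. Its size is bounded by $(*)$.

Let $\lambda'$ be the parent's threshold. By $(*)$, either $\lambda'=\infty$ or at least $60\cdot2^\ell$ breakpoints are at most $\lambda'$ at time $t$. In both cases $\lambda\le\lambda'$, and Lemma 5 applies. //

**Theorem 2.** For an arbitrary matroid, an optimal solution of (P) can be maintained deterministically with $O(m^3\log^2 n)$ rank queries per update in the worst case.

**Proof.** Consider a filter of level $\ell$ born at time $t$. Each breakpoint of its parent's problem at time $t$ is found by binary search with $O(\log n)$ queries. The base $G(\lambda)$ for time $t$ is then found greedily in that problem. This takes $O(2^\ell\log n)$ queries in all. By Proposition 1(d), each later step is applied to $G(\lambda)$ with $O(\log n)$ queries.

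Spread the initial computation, followed by the processing of the first $2^\ell$ steps, evenly over those $2^\ell$ steps. The filter is then up to date when it enters service, and it never uses more than $O(\log n)$ queries in a step.

There are $O(\log n)$ living filters, and the solution is read from level $0$ with $O(1)$ queries. So a step takes $O(\log^2 n)$ queries. Now apply Theorem 1. //

## 5. Minimum spanning trees.

Let $M$ be graphic, so that bases are maximal spanning forests. A reduced problem has few red and blue edges, but its neutral forest may be large. We need a short description of that forest which changes little in a step.

Given a forest with a set of **terminals**, repeatedly delete nonterminal nodes of degree at most one, and replace the two edges at a nonterminal node of degree two by a single edge. The result is the **compression** of the forest. It does not depend on the order of these operations. Indeed, let the *Steiner forest* be the union of the terminals and all paths between them. The nodes of the compression are the terminals and the branch nodes of the Steiner forest, and its edges represent the paths joining consecutive such nodes. We name these edges by their ends. Compressions of this kind are also used in [HLT].

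**Lemma 8.** Linking two trees, cutting an edge, or adding or removing a terminal changes $O(1)$ nodes and edges of the compression. The changes can be found in time $O(\log n)$.

**Proof.** Keep the forest in dynamic trees, with the nodes of the compression flagged.

To remove a terminal, apply the two reduction rules to the compression. They affect only that node and at most one neighbor, because every other nonterminal has degree at least three.

Suppose an unflagged node $v$ becomes a terminal. If its tree has no flagged node, add $v$ as an isolated node. Otherwise let $z$ be the node of the Steiner forest nearest to $v$. Find the first flagged node $a$ on the path from $v$ to any flagged node. Temporarily cut the last edge of the path from $v$ to $a$, and search the part containing $v$ for a flagged node.

If $z$ is flagged, then $z=a$ and the search fails. We add the edge $va$. If $z$ is not flagged, it is interior to the path represented by an edge $aa'$. Then the search succeeds, $a'$ is the first flagged node on the path from $v$ to the node found, and $z$ is the median of $v,a,a'$. We subdivide $aa'$ at $z$, and add $vz$ if $v\ne z$.

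To link or cut $uv$, make $u$ and $v$ terminals temporarily. The operation then only adds or removes the edge $uv$ of the compression. //

For a swap problem $I$, take the ends of the red and blue edges as terminals. Let $H(I)$ consist of the red and blue edges together with the compression of $Z$, whose edges are regarded as neutral. This graph has size $O(|R|+|N|)$.

Compression preserves which terminals are connected. Hence $H(I)$ and $I$ have the same breakpoints and the same red and blue edges in every greedy base. Moreover,

$$H\big(H(I)(\lambda)\big)=H\big(I(\lambda)\big). \qquad (**)$$

To see this, note that a nonterminal of $I$ meets no red or blue edge. Every operation used to compress $Z$ is therefore also a legal operation on the neutral forest of $I(\lambda)$.

**Theorem 3.** For a graphic matroid, an optimal solution of (P) can be maintained in time $O(m^3U\log n)$ per update. This bound holds in the worst case if $U$ does. In particular, there is a deterministic algorithm with amortized update time $O(m^3\log^5 n)$.

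**Proof.** By Theorem 1, it suffices to perform a step in time $O(U\log n)$. Maintain $H(I)$ by Lemma 8. A filter with threshold $\lambda$ stores

1. a copy $H'$ of its parent's compressed graph;
2. the minimum spanning forest of $H'$ for the order defined by $\lambda$; and
3. the graph $H(H'(\lambda))$, maintained by Lemma 8.

By Lemma 7 and $(**)$, the third item is $H(I(\lambda))$.

*Processing a step.* We treat the levels from the top down. A filter receives the net change of its parent's graph and applies it to items 1 and 2. It applies the resulting net change of $H'(\lambda)$ to item 3, with cuts before links. It then passes the net change of item 3 to its children.

The number of changes does not grow from level to level. Indeed, item 3 is determined by $I$ and $\lambda$ alone. By Lemmas 6 and 8, its net change is bounded by an absolute constant. Each filter therefore spends time $O(U)$.

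*Building a filter.* We keep the edge list of each compressed graph in a persistent search tree [DSST]. A new filter can then read its parent's graph as it was at the time of birth.

To compute the breakpoints, start from the forest of neutral and red edges and take the blue edges in increasing order of weight. If the cycle closed by $f$ has a red edge, exchange $f$ for the heaviest one. By Proposition 1(c), the forest is always the greedy base of the edges considered so far, for the order neutral, blue, red. Hence the edge removed is $e(f)$, and $f$ has no breakpoint if its cycle has no red edge.

At level $\ell$ this takes time $O(2^\ell\log n)$ with dynamic trees. Selecting $\lambda$ and loading items 1–3 takes time $O(2^\ell U)$.

Thus a filter spends time $O(2^\ell U)$ in its life of $3\cdot2^\ell$ steps. If $U$ is a worst-case bound, spreading the initial work as in Theorem 2 gives $O(U)$ in every step. There are $O(\log n)$ living filters, and the solution is read from a graph of constant size. //

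## 6. Degree constraints and net stars.

Call $j$ a **star color** if all edges of color $j$ meet a node $v_j$ fixed in advance. Degree bounds on a stable set give one star color for each node of the set, and one further color. The same is true of the relaxation of the traveling salesman problem in [BCG]. There the constrained nodes are ordered, and the *net star* of a node consists of its edges that meet no earlier node.

For star colors, a swap can be absorbed with about $m$ operations instead of $m^2$.

**Theorem 4.** If all but $s$ colors are star colors, the update time in Theorem 3 can be reduced to $O((s+1)m^2U\log n)$. In particular, the stable set and net star problems have deterministic algorithms with amortized update time $O(m^2\log^5 n)$.

**Proof.** Keep the $2m$ auxiliary swap problems, and the swap problems for pairs of colors of which at least one is not a star color. These cost $O((s+1)m^2U\log n)$ per update. It remains to find $d(i,j)$, with a swap attaining it, for star colors $i$ and $j$. This is needed once per update. Loops belong to no swap and are ignored.

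Let $V^*$ be the set of centers. The **far end** of an edge of star color $j$ is its end other than $v_j$. For a node set $Q$, let $\mu_j(Q)$ be the least weight of an edge of $E_j-B$ with far end in $Q$.

A **cluster** is a component of the forest $B$ after the nodes of $V^*$ are removed. Its *degree* is the number of edges of $B$ joining it to $V^*$. A cluster $Q$ of degree one is **pendant**, and we write $e_Q$ for its joining edge.

For each node and each star color $j$, keep a heap of the edges of $E_j-B$ with that far end. Keep each cluster in an Euler tour tree [HK] that records its joining edges and the vector of values $\mu_j$. Keep lists of the clusters of degree at least two and of the edges of $B$ inside $V^*$. Finally, keep two families of heaps:

- for each center $v$ and star color $j$, the pendant clusters attached to $v$, with keys $\mu_j(Q)$;
- for each pair $i,j$ of star colors, the pendant clusters with $e_Q\in E_i$, with keys $\mu_j(Q)-w(e_Q)$.

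When one edge enters or leaves $B$ or $E$, only $O(1)$ clusters change, and each lies in $O(m)$ heaps. All this information is therefore restored in time $O(m\log n)$, which is $O(m^2\log n)$ per update.

An edge of star color $j$ can replace $e_Q$ exactly when its far end is in $Q$. So the second family of heaps gives the cheapest swaps that remove the joining edge of a pendant cluster.

To treat the remaining edges of $B$ that meet $V^*$, form **blocks**. Each center together with its pendant clusters is a block, and so is each cluster of degree at least two. The remaining edges form a forest $F$ on the blocks. If there are $c\ge1$ blocks of the second kind, then $F$ has at least $2c$ and at most $|V^*|+c-1$ edges. Hence $c<|V^*|$, and $F$ has size $O(m)$. It can be listed in time $O(m\log n)$. Each value $\mu_j$ of each block is available in constant time, using the first family of heaps for the blocks of centers.

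Let $e$ be an edge of $F$. It has a replacement of color $j$ only if $v_j$ lies in its tree. In that case the lightest replacement has weight equal to the minimum of $\mu_j$ over the blocks that $e$ separates from $v_j$. Root this tree at the block of $v_j$ and compute subtree minima. This treats all edges $e$ in time $O(m)$ for each $j$, and so in time $O(m^2)$ altogether. //

The set of constrained nodes need not be stable if it is small.

**Corollary.** Let $V^*$ be any fixed set of $d\ge2$ nodes of a simple graph. A minimum weight spanning tree with degree bounds on $V^*$ can be maintained deterministically in amortized time $d^{O(d)}\log^5 n$ per update. The tree is returned as a pointer to one of several stored trees.

**Proof.** For each of the $d^{O(d)}$ forests $F$ on $V^*$, replace the edges inside $V^*$ by a permanent copy of $F$ of weight zero. Give $F$ its own color, with both bounds equal to $|F|$. For each $v\in V^*$, give a color to the edges from $v$ to $V-V^*$, with the bounds of $v$ lowered by its degree in $F$. The other edges form one unconstrained color. Apply Theorem 3 to each instance.

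After an update, consider the instances for which $F$ is present in the graph and the solution is a feasible spanning tree. Return the one that minimizes $w(F)$ plus the weight of its solution. If there is none, the problem is infeasible. //

## 7. Lower bounds.

A large change of a bound may force a large change of the tree. One might still hope to report the new optimal *weight* quickly. The online matrix-vector conjecture rules this out. In the form proved equivalent in [HKNS], it states that no algorithm, after polynomial preprocessing of a Boolean $p\times p$ matrix, multiplies it on-line by $p$ vectors in total time $O(p^{3-\eta})$ for a fixed $\eta>0$.

**Theorem 5.** For a graph with $n$ red and blue edges, let $g(q)$ be the least weight of a spanning tree with exactly $q$ blue edges. Under the online matrix-vector conjecture, no algorithm with polynomial preprocessing supports both weight changes and queries for arbitrary $g(q)$ in amortized time $O(n^{1/2-\eta})$, for any fixed $\eta>0$.

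**Proof.** Let $A$ be a Boolean $p\times p$ matrix. For row $i$, take a path $z_0,\dots,z_{p+1}$ with red edges $r_a=z_{a-1}z_a$. Add blue edges $f_a=z_{a-1}z_{a+1}$ for $a=1,\dots,p$. Set

$$w(r_1)=0,\qquad w(r_{a+1})=w(r_a)-1-2A_{ia},\qquad w(f_a)=w(r_a)+10a.$$

Identify the nodes $z_0$ of all rows. Then $n=\Theta(p^2)$, and the red edges form a spanning tree. A row is switched *on* by lowering its $w(r_1)$ to $-4p$.

Within a row, the blue weights increase with $a$. We find the breakpoints by the procedure in the proof of Theorem 3. If the row is off, then $e(f_a)=r_a$, and the breakpoint is $10a$. If it is on, the cycle closed by $f_a$ contains $r_{a+1}$ and no other red edge except possibly $r_1$. Then $e(f_a)=r_{a+1}$, and the breakpoint is $10a+1+2A_{ia}$. The number of breakpoints below $10a+2$ is therefore

$$pa-\sum_{i\text{ on}}A_{ia}.$$

The tree $G(\lambda)$ minimizes weight minus $\lambda$ times the number of blue edges. At the $q$-th breakpoint, by continuity, this minimum is attained with both $q-1$ and $q$ blue edges. So that breakpoint equals $g(q)-g(q-1)$, and this identity persists as the perturbation tends to zero.

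Binary search now finds the displayed count with $O(\log p)$ queries. The product of a vector with $A$ thus takes $O(p\log p)$ operations. The assumed algorithm would compute $p$ products in time $O(p^{3-2\eta}\log p)$. //

The combinatorial clique hypothesis states that, for fixed $k\ge3$ and $\eta>0$, no combinatorial algorithm detects a $k$-clique in a $p$-node graph in time $O(p^{k-\eta})$. As is customary, "combinatorial" informally excludes fast matrix multiplication. The next reduction adapts those of Abboud and Vassilevska Williams [AV] and Jin and Xu [JX].

**Theorem 6.** Under this hypothesis, no combinatorial algorithm with polynomial preprocessing maintains the optimal weight for the stable set problem in amortized time $m^{2-\eta}n^{o(1)}$, for any fixed $\eta>0$.

**Proof.** We first encode reachability from $\alpha$ to $\beta$ in an acyclic digraph. Let $X=\{z^+:z\ne\beta\}$ and $Y=\{z^-:z\ne\alpha\}$. Take the edges $z^+z^-$, and the edge $u^+v^-$ for each arc $(u,v)$, whenever both ends exist. This bipartite graph has a perfect matching exactly when $\beta$ is reachable from $\alpha$.

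Give these edges weight one, join a new node to all of $X$ by edges of weight zero, and require degree two on the stable set $X$. A feasible tree has weight $|Y|$ exactly when all nodes of $Y$ are leaves. Such a tree exists exactly when there is a perfect matching.

Now let $\Gamma$ be a graph with $p$ nodes. Take four copies of its node set, with arcs between consecutive copies for the edges of $\Gamma$. Split each node of the two middle copies into an arc that can be switched on or off.

For each clique of size $k-3$, switch on exactly its common neighbors. For each common neighbor $z$ in turn, join $\alpha$ to the first copy of $z$ and the last copy of $z$ to $\beta$, test reachability, and remove the two arcs. Some test succeeds exactly when $\Gamma$ has a $k$-clique.

We have $m=O(p)$ and $n=O(p^2)$, and there are $O(p^{k-2})$ updates. If $k$ is large enough to absorb the preprocessing, the total time is $p^{k-\eta+o(1)}$, contrary to the hypothesis. //

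The stable set problem is a special case of the net star problem. So for both, under this hypothesis, the exponent of $m$ in Theorem 4 is best possible for combinatorial algorithms. For arbitrary colorings we do not know whether the factor $m^3$ in Theorem 3 can be lowered to $m^2$.
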